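\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\SET}{\mathrm{SET}}
\DeclareMathOperator{\expect}{E}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[Gaussian Fluctuations of a Second Functional]{Gaussian Fluctuations of a Second Functional in the Optimal Alignment of Detectably Related Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60F05; Secondary 60K35, 92D20, 52A10}
\keywords{Sequence alignment, central limit theorem, convex geometry, last passage percolation}

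\begin{abstract}
Let $(X_i,Y_i)$ be i.i.d.\ pairs of letters from a finite alphabet, every pair having positive probability, and let $S$ and $T$ be scoring functions. We study the score relative to $T$ of those alignments with gaps of $X_1\dots X_n$ and $Y_1\dots Y_n$ that are optimal relative to $S$. We assume that $S$ detects the dependence: its limiting optimal score exceeds that of independent sequences with the same letter frequencies. For every such $S$ and every $T$, the largest and the smallest $T$-score have bounded bias and satisfy a central limit theorem on the scale $\sqrt n$. The limiting variance is positive for almost all such pairs. In the detecting directions, the boundary of the limit set of score pairs consists of line segments, up to a set of length zero. Independent sequences, for which Hauser, Matzinger and Popescu proved a deviation bound with exponent $3/4$, are not covered.
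\end{abstract}

\maketitle

\section{Introduction and Main Results}

An optimal alignment is chosen to maximise one score, but it is often described through others, such as the percentage of identical letters or the number of gaps. Each of these is a \emph{second functional}: the total score relative to a scoring function $T$ of an alignment that is optimal relative to a scoring function $S$. Such a quantity is harder to study than the optimal score. It is not superadditive, and changing one letter may move the whole alignment, so the usual concentration inequalities do not apply to it.

For two independent sequences, Hauser and Matzinger \cite{HM} proved a law of large numbers for almost every $S$. Hauser, Matzinger and Popescu \cite{HMP} bounded the deviation by a multiple of $n^{3/4}(\ln n)^{1/4}$ when a certain convex limit set has positive curvature, and they showed that this condition holds for almost all symmetric $S$ and $T$. These results leave three questions open. What is the true order of the deviation? What happens for a given $S$, such as an integer matrix used in practice? And is the limit set really curved?

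We answer all three questions for related sequences, whenever the optimal score itself detects the relationship. The order is $\sqrt n$, with a Gaussian limit. The limit theorem holds for each detecting $S$, with no exceptional set. The corresponding part of the boundary of the limit set is made of line segments. The dependence may be arbitrarily weak, since every dependent law that we consider is detected by an open set of scoring functions. We do not settle the questions for independent sequences, the setting of \cite{HM,HMP}.

The closest earlier result on related sequences is due to Lember, Matzinger and Vollmer \cite{LMV}. For longest common subsequences of sufficiently closely related sequences, they bound the distance between the extremal optimal alignments logarithmically. The view of detection as a localisation of the optimal path goes back to the non-rigorous analysis of Hwa and L\"assig \cite{HL}. Limit theorems for functionals of optimal paths have been obtained from regeneration in first passage percolation on one-dimensional graphs \cite{Ahlberg,DK}. The corresponding tool for random max-plus matrices is the memory loss property \cite{Mairesse,Merlet}. We follow this general strategy, and we also use the counting argument of Alexander \cite{Alexander}. That ties between optimal paths can produce flat pieces of the limit set was pointed out in \cite{HM}; see \cite{KRS} for first passage percolation.

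The main work is to establish regeneration for an arbitrary detecting $S$. The alignment is not confined to a strip, and each letter affects a whole row or column of weights, so one cannot simply make a chosen path favourable. We use the duality of optimal transport to construct a finite word through which optimal alignments can be routed.

\subsection{Alignments with Gaps}

Let $\cA$ be a finite alphabet and $G$ a gap symbol. A \emph{column} is an element of $\cC=(\cA\cup\{G\})^2\setminus\{(G,G)\}$. We write $D=|\cC|$.

Given sequences $(X_i)_{i\in\ZZ}$ and $(Y_j)_{j\in\ZZ}$, we represent alignments by \emph{paths} in $\ZZ^2$ with steps $(1,1)$, $(1,0)$ and $(0,1)$. A step of these three kinds that ends at $(i,j)$ reads the column $(X_i,Y_j)$, $(X_i,G)$ or $(G,Y_j)$, respectively. The alignments of $X_1\dots X_n$ and $Y_1\dots Y_n$ are the paths from $(0,0)$ to $(n,n)$. The \emph{offset} of the vertex $(i,j)$ is $j-i$.

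\subsection{Scoring Functions and Optimal Alignments}

A \emph{scoring function} is a map $R:\cC\to\RR$. It need not be symmetric. The score $R_\pi$ of a path $\pi$ is the sum of $R$ over the columns that $\pi$ reads. For $s\le t$, let $L_R(s,t)$ be the largest score of a path from $(s,s)$ to $(t,t)$.

Let $\nu^*_{n,S}$ be the set of paths that attain $L_S(0,n)$. It may have many elements, so we consider both
\[
T_n^+=\max_{\pi\in\nu^*_{n,S}}T_\pi
\qquad\text{and}\qquad
T_n^-=\min_{\pi\in\nu^*_{n,S}}T_\pi .
\]

\subsection{Random Sequences}

Unless stated otherwise, the pairs $(X_i,Y_i)$ are i.i.d.\ with a law $Q$ such that
\begin{equation}\label{e:support}
Q(a,b)>0\qquad\text{for all }a,b\in\cA .
\end{equation}
Let $p$ and $q$ be the marginals of $Q$. The model also accommodates insertions and deletions. To obtain them, include in $\cA$ a blank letter that is scored as a gap, with score zero against a blank or a gap. Erasing the blanks then leaves the attainable scores unchanged.

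By the subadditive ergodic theorem, $L_R(0,n)/n$ converges almost surely and in mean to a constant $\lambda(R)$. Let $\lambda^0(R)$ be the same constant for the product law $p\otimes q$. Both are convex functions of $R$, and $\lambda\ge\lambda^0$ by Lemma \ref{l:detect}. We say that $S$ \emph{detects} $Q$ if
\begin{equation}\label{e:detect}
\lambda(S)>\lambda^0(S).
\end{equation}
This is exactly the condition under which the limit of the rescaled optimal score distinguishes related from independent sequences.

We also need the largest value that the letter frequencies allow. Put
\begin{equation}\label{e:transport}
\begin{aligned}
\widehat R(a,b)&=\max\{R(a,b),\,R(a,G)+R(G,b)\},\\
\lambda^*(R)&=\max_{Q'}\sum_{a,b\in\cA}Q'(a,b)\widehat R(a,b),
\end{aligned}
\end{equation}
where $Q'$ ranges over the couplings of $p$ and $q$. This is a finite linear program.

\subsection{The Problem Setting of this Paper}

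As in \cite{HMP}, the convex hull of the pairs $(S_\pi/n,T_\pi/n)$, taken over all alignments $\pi$, converges to a compact convex set $\SET_{S,T}\subset\RR^2$. We use only its support function, which is $(a,b)\mapsto\lambda(aS+bT)$. The first coordinate is maximised on the face
\[
\{x_0\}\times[y_-,y_+],\qquad x_0=\lambda(S),
\]
where $y_-$ and $y_+$ are the left and right derivatives of $h\mapsto\lambda(S+hT)$ at $0$. Let $y^*_-$ and $y^*_+$ be the corresponding derivatives of $h\mapsto\lambda^*(S+hT)$.

The face describes alignments whose $S$-score is within $o(n)$ of the optimum. Our first problem is to decide whether exactly optimal alignments reach its endpoints, and at what rate.

Our second problem is to describe the measure $\mu$ on $\RR$ given by the second derivative of the convex function $h\mapsto\lambda(S+hT)$. For an interval $I$, the mass $\mu(I)$ is the vertical extent of the boundary arc with outer normals $(1,h)$, $h\in I$. Atoms of $\mu$ correspond to line segments in the boundary.

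\subsection{Statement of the Main Results}

\begin{theorem}\label{t:1}
Let $Q$ satisfy \eqref{e:support}, let $S$ detect $Q$, and let $T$ be any scoring function. There are constants $\sigma_+,\sigma_-\ge0$ such that, for either choice of sign,
\[
\sup_n\bigl|\expect T_n^\pm-ny_\pm\bigr|<\infty,\qquad
\frac{\Var T_n^\pm}{n}\longrightarrow\sigma_\pm^2,
\]
and
\[
\frac{T_n^\pm-ny_\pm}{\sqrt n}\longrightarrow\mathcal N(0,\sigma_\pm^2)\quad\text{in distribution}.
\]
If $y_\pm\ne y^*_\pm$, then $\sigma_\pm>0$.
\end{theorem}

Neither a unique maximiser nor a curvature condition is assumed. To illustrate the last assertion, suppose that $p=q$ and that $S$ favours identities, in the sense that $2S(a,b)<S(a,a)+S(b,b)$ for all columns with $a\neq b$, where $S(G,G)=0$. Then $y^*_\pm=\sum_ap(a)T(a,a)$. Thus the number of identities has a nondegenerate limit as soon as its limiting frequency is below one. The same holds for the number of gaps as soon as its limiting frequency is positive.

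Condition \eqref{e:detect} cannot simply be omitted. Let $p=q$ and $|\cA|\ge2$, and let $S$ be the indicator of one column $(a,a)$. The optimal score is then the smaller of the two counts of the letter $a$. For $T=S$ the bias has order $\sqrt n$ and the limit is not Gaussian, as noted for independent sequences in \cite{DMP}.

For the second theorem, let $H_r$ be the set of real $h$ such that
\[
\langle w,S+hT\rangle=0\ne\langle w,T\rangle
\quad\text{for some }w\in\ZZ^{\cC}\text{ with }\|w\|_\infty\le r .
\]
This set has at most $(2r+1)^D$ elements.

\begin{theorem}\label{t:2}
Let $Q$ satisfy \eqref{e:support}, and let $I$ be a compact interval such that $S+hT$ detects $Q$ for every $h\in I$. There are constants $C,\alpha>0$ such that
\[
\mu(I\setminus H_r)\le Ce^{-\alpha r}\qquad\text{for all }r\ge1 .
\]
In particular, $\mu$ is purely atomic on $I$, and the corresponding boundary arc of $\SET_{S,T}$ consists of line segments, up to a set of length zero.
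\end{theorem}

Taking $I=\{0\}$ shows that the maximiser is unique for every detecting $S$ with rationally independent entries. For the random scoring functions of \cite{HMP} we obtain a dichotomy.

\begin{corollary}\label{c:1}
Let $Q$ satisfy \eqref{e:support}, and let $S$ and $T$ be independent and uniform on the unit sphere of the space of symmetric scoring functions. For almost all $(S,T)$, the maximiser $(x_0,y_0)$ is unique, $T_n^\pm/n\to y_0$ almost surely, and the following hold.
\begin{enumerate}
\item If $S$ does not detect $Q$, then $(x_0,y_0)$ is the same as for independent sequences.
\item If $S$ detects $Q$, then $T_n^+=T_n^-$, and $(T_n^\pm-ny_0)/\sqrt n$ has a nondegenerate Gaussian limit. Moreover, for some $\alpha>0$, all $(x,y)\in\SET_{S,T}$ with $|y-y_0|$ small and positive satisfy
\[
x_0-x\ge\frac{\alpha\,|y-y_0|}{\bigl(\ln(1/|y-y_0|)\bigr)^{D+2}} .
\]
In particular, the curvature at $(x_0,y_0)$ is infinite.
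\end{enumerate}
\end{corollary}

\section{Preliminary Results and their Proofs}

We use two classical results. The first is the bounded differences inequality \cite{McDiarmid}.

\begin{theorem}\label{t:McD}
Let $f$ be a function of at most $N$ independent variables, each of which can change $f$ by at most $b$. For $x>0$, each of the events $\{f-\expect f\ge x\}$ and $\{f-\expect f\le-x\}$ has probability at most $\exp(-2x^2/(Nb^2))$.
\end{theorem}

The second is a special case of \cite[Theorem 21.1]{Billingsley}.

\begin{theorem}\label{t:CLT}
Let $(\xi_i)_{i\in\ZZ}$ be i.i.d., and let $\Delta_t=f((\xi_{t+i})_{i\in\ZZ})$ be square integrable. Suppose that
\[
\sum_{r\ge1}\bigl\|\Delta_0-\expect[\Delta_0\mid\xi_{-r},\dots,\xi_r]\bigr\|_2<\infty .
\]
Then $\sigma^2=\sum_{t\in\ZZ}\Cov(\Delta_0,\Delta_t)$ converges absolutely, and
$n^{-1/2}\sum_{t=1}^n(\Delta_t-\expect\Delta_0)$ converges in distribution to $\mathcal N(0,\sigma^2)$.
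\end{theorem}

We first justify the remarks on detection made in the introduction.

\begin{lemma}\label{l:detect}
For every $R$ we have $\lambda(R)\ge\lambda^0(R)$. If $Q\ne p\otimes q$, the scoring functions that detect $Q$ form a nonempty open set. This set contains symmetric functions if $Q$ is also symmetric.
\end{lemma}

\begin{proof}
The paths from $(k\ell,(k+1)\ell)$ to $((k+1)\ell,(k+2)\ell)$ read two independent words of length $\ell$. Concatenating optimal paths of this kind and letting $\ell\to\infty$ gives $\lambda\ge\lambda^0$.

The detecting set is open because $\lambda$ and $\lambda^0$ are continuous. Put $S(a,b)=Q(a,b)-p(a)q(b)$ on $\cA^2$, and give each gap the score $-\delta$, where $\delta\ge1$. Let $\bar s$ be the mean of $S$ under $p\otimes q$. The diagonal path shows that
\[
\lambda(S)\ge\bar s+\sum_{a,b\in\cA}S(a,b)^2 .
\]
An optimal path has at most $2n/\delta$ gaps. For large $n$ there are at most $e^{\eta n}$ paths with so few gaps, where $\eta\to0$ as $\delta\to\infty$. For independent sequences, each of them has mean score at most $\bar sn$. Theorem \ref{t:McD} and a union bound give $\lambda^0(S)\le\bar s+\sqrt{2\eta}$. Hence $S$ detects $Q$ when $\delta$ is large.
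\end{proof}

For the rest of this section, fix a detecting $S$ and an arbitrary $T$. The positive constants $C$ and $\alpha$ may change from line to line.

Our next step replaces scores by nonnegative costs. Call a scoring function \emph{additive} if it has the form $u(a)+v(b)$ with $u(G)=v(G)=0$. An additive function gives the same score to all paths with given endpoints.

\begin{lemma}\label{l:cost}
There are $h_1>0$, functions $c_0,c_1:\cC\to[0,\infty)$ and a coupling $Q^*$ of $p$ and $q$ with the following properties, where $c_\theta=(1-\theta)c_0+\theta c_1$.
\begin{enumerate}
\item[(a)] For $\theta\in[0,1]$, the function $S+\theta h_1T+c_\theta$ is additive, and $Q^*$ attains $\lambda^*(S+\theta h_1T)$.
\item[(b)] $c_0\le2c_1$.
\item[(c)] If $Q^*(a,b)>0$, then $c_1(a,b)=0$ or $c_1(a,G)=c_1(G,b)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $R=S+hT$ with $0\le h\le2h_1$. If $h_1$ is small, then for each $(a,b)$ a single term attains the maximum defining $\widehat R(a,b)$ for all these $h$. The couplings form a polytope. After decreasing $h_1$, a single vertex $Q^*$ is therefore optimal in \eqref{e:transport} for all these $h$.

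For each such $R$, linear programming duality gives $u,v:\cA\to\RR$ with $u(a)+v(b)\ge\widehat R(a,b)$, with equality on the support of $Q^*$. In particular,
\[
\min_a\bigl(u(a)-R(a,G)\bigr)+\min_b\bigl(v(b)-R(G,b)\bigr)\ge0 .
\]
By adding a constant to $u$ and subtracting it from $v$, we make both minima nonnegative. With $u(G)=v(G)=0$, the function $u(a)+v(b)-R(a,b)$ is then nonnegative on $\cC$.

Let $c_0$ and $c'$ be the functions obtained in this way for $h=0$ and $h=2h_1$, and put $c_1=(c_0+c')/2$. This gives (a) and (b). Suppose that $Q^*(a,b)>0$. If the first term attains $\widehat R(a,b)$ throughout, then $c_0$ and $c'$ vanish at $(a,b)$. If the second does, then both vanish at $(a,G)$ and at $(G,b)$. This gives (c).
\end{proof}

Thus maximising the score $S+\theta h_1T$ between two vertices is the same as minimising the \emph{cost} $c_\theta$. By (b) and (c), a word of pairs from the support of $Q^*$ carries a path that visits all its diagonal vertices and has cost zero for every $c_\theta$. This path can be chosen weakly above or weakly below the diagonal.

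Let $B$ be the largest value of $c_0$ and $c_1$. Let $\kappa$ and $\kappa^0$ be the limits of the minimal $c_0$-cost from $(0,0)$ to $(n,n)$, divided by $n$, under $Q$ and under $p\otimes q$. The additive part has the same mean under both laws, so \eqref{e:detect} says that $0\le\kappa<\kappa^0$. We fix
\[
\varepsilon=\frac{\kappa^0-\kappa}{5},\qquad \theta_0=\frac{\varepsilon}{4B}<\frac12,\qquad h_0=\theta_0h_1 .
\]

We shall need random sequences whose dependent pairs lie slightly off the diagonal. Call two random sequences \emph{$d$-admissible} if their letters have laws $p$ and $q$ and can be partitioned into independent groups, each group being a single letter or a pair $\{X_i,Y_j\}$ with $|i-j|\le d$.

Given $W\ge1$, a \emph{far path over} $[s,t]$ is either a path from $(s,s+W)$ to $(t,t+W)$ with all offsets at least $W$, or a path from $(s+W,s)$ to $(t+W,t)$ with all offsets at most $-W$.

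\begin{lemma}\label{l:far}
For each $d$ there is $W$ with the following property. For $d$-admissible sequences and $r=t-s\ge1$, the probability that some far path over $[s,t]$ has $c_0$-cost at most $(\kappa^0-\varepsilon)r$ is at most $2e^{-\alpha r}$.
\end{lemma}

\begin{proof}
We treat positive offsets; the other case is symmetric. Let $W=\ell+1+d$, with $\ell$ to be chosen. Cut a far path each time the sum of its coordinates has increased by at least $\ell$ since the previous cut. There are at most $2r/\ell$ complete pieces, each with one of $2\ell+3$ displacements. Hence there are at most $(2\ell+4)^{2r/\ell}$ possible sequences of cut vertices.

Fix such a sequence, and let $f$ be the sum of the minimal costs between its consecutive vertices, endpoints included. For consecutive vertices $(i,j)$ and $(i',j')$ we have $j\ge i+W\ge i'+d$. The two words read between them are therefore independent. So each term of $f$ has the same mean as for independent sequences, and subadditivity gives $\expect f\ge\kappa^0r$.

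The variable $f$ depends on at most $2r$ independent groups, each of which can change it by at most $2B$. By Theorem \ref{t:McD},
\[
\prob[f\le(\kappa^0-\varepsilon)r]\le\exp\bigl(-\varepsilon^2r/(4B^2)\bigr).
\]
Choose $\ell$ with $(2/\ell)\ln(2\ell+4)\le\varepsilon^2/(8B^2)$ and take a union bound.
\end{proof}

Under $Q^*$ there may be paths of cost zero that avoid the diagonal. The next lemma finds a line above which long cheap paths are unlikely, although paths of cost zero still run along its upper side.

\begin{lemma}\label{l:edge}
Let $c$ be $c_0$ or $c_1$, and let the pairs $(X^*_i,Y^*_i)$ be i.i.d.\ with law $Q^*$. Let $M_d(s,t)$ be the minimal $c$-cost of a path from $(s,s+d)$ to $(t,t+d)$ with all offsets at least $d$. There are $d\ge0$ and $\kappa'>0$ such that
\begin{enumerate}
\item[(a)] $\prob[M_{d+1}(0,r)\le\kappa'r]\le e^{-\alpha r}$ for all $r\ge1$;
\item[(b)] for every large $N$ there is $N_+\in[N,2N]$ with $\prob[M_d(0,N_+)=0]\ge1/(4N^2)$.
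\end{enumerate}
\end{lemma}

\begin{proof}
By subadditivity, $\expect M_d(0,r)/r$ converges to its infimum over $r$. This limit is zero for $d=0$. It is positive for some $d$, by Lemma \ref{l:far} and the bound $c\ge c_0/2$. Choose $d$ so that the limit is zero for $d$ and equals $2\kappa'>0$ for $d+1$. Then (a) follows from Theorem \ref{t:McD}.

For (b), call an interval $[s,t]$ \emph{cheap} if $t-s>N$ and $M_{d+1}(s,t-1)\le\kappa'(t-s-1)$. By (a), when $N$ is large the expected total length of the cheap intervals in $[0,n]$ is at most $n/8$.

Take a path attaining $M=M_d(0,n)$, and measure the lengths of its subpaths along the first coordinate. An \emph{excursion} is a subpath between consecutive visits to offset $d$. An excursion over $[s,t]$ with $t-s\ge2$ starts with a vertical step and ends with a horizontal step, so it costs at least $M_{d+1}(s,t-1)$. Split the path into pieces, ending each piece at the first visit to offset $d$ at which its length is at least $N$. The remainder has length less than $N$.

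A piece longer than $2N$ ends with an excursion that makes up more than half of it. This excursion either lies over a cheap interval or costs at least $\kappa'/2$ times its length. So the pieces longer than $2N$ have expected total length at most $n/4+4\expect M/\kappa'$. The other pieces of positive cost have total length at most $2NM/c_{\min}$, where $c_{\min}$ is the least positive value of $c$.

Since $\expect M=o(n)$, the pieces of cost zero with length in $[N,2N]$ have expected total length at least $3n/4-o(n)$. Letting $n\to\infty$ gives
\[
\sum_{r=N}^{2N}r\,\prob[M_d(0,r)=0]\ge\frac34 .
\]
As $\sum_{r=N}^{2N}r\le3N^2$, this proves (b).
\end{proof}

The lemma has a mirror image for negative offsets, with its own $d$ and a length $N_-$ in place of $N_+$. Two costs and two sides give four cases. Let $\bar d$ be the largest of the four values of $d$, and let $\kappa'$ now be the smallest of the four constants. From here on, $W$ is the constant of Lemma \ref{l:far} for $\bar d$.

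Let $N\ge5(W+\bar d)$ be a large multiple of $5$. A \emph{lock} of size $N$ for $c$ is a random pair of words of length $N_++N_-$. Its first half is
\[
\bigl(X^*_1\dots X^*_{N_+},\ Y^*_{d+1}\dots Y^*_{d+N_+}\bigr).
\]
This shift moves the line of offset $d$ to the diagonal, and it puts the $Q^*$-pairs on the line of offset $-d$. The second half is the mirror construction, made from an independent sample.

The lock is \emph{closed} if $M_d(0,N_+)=0$ and the mirror event holds in the second half. A closed lock in positions $k+1,\dots,k'$ carries a path $\rho$ of $c$-cost zero from $(k,k)$ to $(k',k')$. This path has nonnegative offsets in the first half and nonpositive offsets in the second. We fix one such path and call it the \emph{guide}.

The lock is \emph{sound} if $M_{d+1}(s,t)>\kappa'(t-s)$ whenever $0\le s<t<N$ and $t-s\ge N/5$, and the mirror statement holds in the second half. Both properties depend only on the letters of the lock. By Lemma \ref{l:edge},
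\begin{equation}\label{e:lock}
\prob[\text{closed}]\ge\frac1{16N^4},\qquad
\prob[\text{not sound}]\le2N^2e^{-\alpha N}.
\end{equation}
Put $C_0=2(W+\bar d)B$.

\begin{lemma}\label{l:lock}
Let a closed and sound lock of size $N$ for $c$ occupy positions $k+1,\dots,k'$. Let $\pi$ be a path from $(s,s)$ to $(t,t)$, where $s\le k$ and $t\ge k'$, that shares no vertex with the guide. Then one of the following holds.
\begin{enumerate}
\item[(i)] The path $\pi$ contains a far path over an interval of length at least $N/5$ that meets $[k,k']$.
\item[(ii)] The path $\pi$ has a subpath in $[k,k']^2$ of $c$-cost at least $\kappa'N/5-C_0$, whose endpoints are also joined by a path of cost at most $C_0$ for both $c_0$ and $c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k=0$, and extend the guide along the diagonal in both directions. Our paths lie in a planar graph, so they cannot cross without sharing a vertex. Between its last visit to the lower extension and its first visit to the upper one, $\pi$ therefore stays strictly on one side of the guide.

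Suppose that it stays above. The other case is the mirror image and uses the second half of the lock. All vertices of $\pi$ with first coordinate in $[0,N_+]$ then have offset at least $1$.

Suppose that all vertices of $\pi$ with first coordinate in $[N/5,2N/5]$ have offset at least $W$. The offset changes by at most one at each step, so these vertices belong to a far path, and (i) holds. The same applies to $[3N/5,4N/5]$.

Otherwise $\pi$ has vertices $(i,j)$ and $(i',j')$ with offsets in $[1,W)$, where $i\in[N/5,2N/5]$ and $i'\in[3N/5,4N/5]$. Extend the subpath between them backwards by vertical steps to $(i,i+1)$, and forwards by horizontal steps to $(j'-1,j')$. This adds at most $2W$ steps and produces a competitor for $M_{d+1}(i,j'-1)$. Soundness gives the lower bound in (ii).

For the second path in (ii), move horizontally from $(i,j)$ to $(j+d,j)$. Follow the $Q^*$-pairs at cost zero to $(i',i'-d)$, and then move vertically to $(i',j')$. This is possible because $j+d\le3N/5\le i'$. The horizontal and vertical parts have at most $2(W+d)$ steps in total.
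\end{proof}

To exclude alternative (i), call an interval $[s,t]$ \emph{loose} if, for some $\theta\in[0,\theta_0]$, some far path over $[s,t]$ minimises $c_\theta$ among all paths with the same endpoints. This property depends only on the letters in positions $s+1,\dots,t+W$.

\begin{lemma}\label{l:loose}
Suppose that the sequences consist of at most $13$ independent stretches, each of which is i.i.d.\ with law $Q$, i.i.d.\ with law $Q^*$, or half of a lock. Then
\[
\prob\bigl[[s,t]\text{ is loose}\bigr]\le Ce^{-\alpha(t-s)},
\]
with constants that do not depend on the lengths of the stretches.
\end{lemma}

\begin{proof}
The sequences are $\bar d$-admissible. Let $r=t-s$, and let $f$ be the minimal $c_0$-cost of a path from $(s,s+W)$ to $(t,t+W)$. Adding or removing a letter changes a minimal cost by at most $B$. So $f$ is within $2WB$ of the minimal cost from $(s,s)$ to $(t,t)$.

Split $[s,t]$ at the boundaries of the stretches. A part inside a $Q^*$-stretch costs nothing. A part inside half of a lock costs at most $2\bar dB$. A part of length $r'$ inside a $Q$-stretch has mean cost at most $(\kappa+\varepsilon)r'+C$. By Theorem \ref{t:McD}, we have $f\le(\kappa+2\varepsilon)r+C$ outside an event of probability $e^{-\alpha r}$.

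By Lemma \ref{l:far}, outside an event of probability $2e^{-\alpha r}$ every far path costs at least $(\kappa+4\varepsilon)r$. All paths concerned have at most $2r$ steps, so replacing $c_0$ by $c_\theta$ changes the cost of each by at most $2\theta_0Br=\varepsilon r/2$. For $r>C/\varepsilon$, no far path can then be optimal. Negative offsets are treated in the same way.
\end{proof}

We now combine four locks. Two outer locks for $c_0$ bring an optimal path onto a common guide. Two inner locks for $c_1$ then deal with the ties that $S$ leaves and $T$ breaks.

For $m\ge0$, let $\prob_m$ be the law of sequences that contain the word
\begin{equation}\label{e:word}
O_1\,Z_1\,I_1\,V\,I_2\,Z_2\,O_2
\end{equation}
and are i.i.d.\ with law $Q$ elsewhere. Here $O_1,O_2$ are locks of size $N$ for $c_0$, and $I_1,I_2$ are locks of size $N'$ for $c_1$. The words $Z_1,Z_2$ have length $N'$, the word $V$ occupies positions $1,\dots,m$, and these three words are i.i.d.\ with law $Q^*$. All parts are independent. There are at most $13$ stretches, so Lemma \ref{l:loose} applies.

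Call an interval \emph{forbidden} if it meets the interval $[k,k']$ of one of the four locks and its length is at least one fifth of the size of that lock. Let $\cG$ be the event that all four locks are closed and sound and that no forbidden interval is loose.

\begin{lemma}\label{l:force}
The sizes $N$ and $N'$ can be chosen so that $\inf_m\prob_m[\cG]>0$ and so that, on $\cG$,
\begin{equation}\label{e:split}
L_{S+hT}(s,t)=L_{S+hT}(s,0)+L_{S+hT}(0,m)+L_{S+hT}(m,t)
\end{equation}
whenever $0\le h\le h_0$ and positions $s+1,\dots,t$ contain the word \eqref{e:word}.
\end{lemma}

\begin{proof}
We choose $N$ large, and then $N'$ large in terms of $N$. Let $E_O$ be the event that both outer locks are closed, and define $E_I$ likewise for the inner locks. Let $F$ be the event that an outer lock is not sound or is met by a loose interval with length in $[N/5,N'/2]$. Let $F'$ be the event that an inner lock is not sound or that some other forbidden interval is loose. By \eqref{e:lock} and Lemma \ref{l:loose},
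\[
\prob_m[F]\le CN^2e^{-\alpha N},\qquad \prob_m[F']\le C(N')^2e^{-\alpha N'} .
\]
Since $Z_1$ and $Z_2$ have length $N'>N'/2+W$, the event $E_O\setminus F$ is independent of $E_I$. Hence
\[
\prob_m[\cG]\ge\prob_m[E_I]\bigl(\prob_m[E_O]-\prob_m[F]\bigr)-\prob_m[F'] .
\]
The lower bound in \eqref{e:lock} is polynomial in the size. For our choice of sizes, the right-hand side is therefore bounded below by a positive constant that does not depend on $m$.

Now suppose that $\cG$ holds. Join the four guides by paths of cost zero through $Z_1$, $V$ and $Z_2$, and call the resulting path $\rho$. It passes through $(0,0)$ and $(m,m)$, and its $c_0$-cost is zero by Lemma \ref{l:cost}(b). Only the outer guides contribute to its $c_1$-cost, which is thus at most $16NB$.

Let $0<\theta\le\theta_0$, and let $\pi$ minimise $c_\theta$ from $(s,s)$ to $(t,t)$. Every subpath of $\pi$ is optimal, so alternative (i) of Lemma \ref{l:lock} is impossible for all four locks. For an outer lock, alternative (ii) is also impossible, because $c_\theta\ge c_0/2$ and $(\kappa'N/5-C_0)/2>C_0$ for large $N$. So $\pi$ meets the two outer guides, at vertices $z_1$ and $z_2$.

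Between $z_1$ and $z_2$, comparison with $\rho$ shows that $\pi$ has $c_\theta$-cost at most $16\theta NB$. Since $c_\theta\ge\theta c_1$, its $c_1$-cost there is at most $16NB$, however small $\theta$ is. Taking $\kappa'N'/5-C_0>16NB$ excludes alternative (ii) for the inner locks. So $\pi$ meets both inner guides.

Between these two meetings, $\rho$ has $c_\theta$-cost zero. Replacing that part of $\pi$ by $\rho$ gives an optimal path through $(0,0)$ and $(m,m)$. This proves \eqref{e:split} for $h=\theta h_1\in(0,h_0]$. The case $h=0$ follows by continuity.
\end{proof}

The sizes $N$ and $N'$ are now fixed, and we return to i.i.d.\ pairs with law $Q$.

\begin{lemma}\label{l:cuts}
There are a constant $K$ and a stationary random set of integers, called \emph{cuts}, with the following properties. If $k$ is a cut, $s\le k-K$, $t\ge k+K$ and $0\le h\le h_0$, then
\begin{equation}\label{e:cut}
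L_{S+hT}(s,t)=L_{S+hT}(s,k)+L_{S+hT}(k,t).
\end{equation}
The probability that $[1,n]$ contains no cut is at most $Ce^{-\alpha n}$.
\end{lemma}

\begin{proof}
Take $m=0$ in Lemma \ref{l:force}. Fix a realisation $U$ of the word \eqref{e:word} given which $\cG$ has positive conditional probability, and let $K$ be its length. Call $k$ a cut if, after translating $k$ to the origin, the word $U$ is in place and no forbidden interval is loose. The proof of \eqref{e:split} is deterministic, so it gives \eqref{e:cut}. By \eqref{e:support}, a given $k$ is a cut with some probability $\beta>0$.

Call $k$ a \emph{candidate} if it satisfies the same conditions with only the forbidden intervals of length at most $r_0$ taken into account. This event has probability at least $\beta$ and depends on letters within a bounded distance of $k$. For each fixed $r_0$, Theorem \ref{t:McD} shows that $[1,n]$ contains at least $\beta n/2$ candidates, outside an event of exponentially small probability.

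A candidate that is not a cut lies in $J=[s-K,t+K+W]$ for some loose $[s,t]$ with $t-s>r_0$. A finite family of integer intervals has a disjoint subfamily that covers at least half of its union. So if there are $\beta n/2$ candidates and no cut in $[1,n]$, then there are disjoint intervals $J$ of this kind, all meeting $[1,n]$, with total cardinality at least $\beta n/4$.

The looseness events belonging to disjoint intervals $J$ are independent. Let $\alpha$ be the rate in Lemma \ref{l:loose}. A union bound shows that such a family exists with probability at most
\begin{multline*}
e^{-\alpha\beta n/8}\prod_J\Bigl(1+e^{\alpha|J|/2}\prob\bigl[[s,t]\text{ is loose}\bigr]\Bigr)\\
\le\exp\Bigl(-\frac{\alpha\beta n}8+C\sum_{r>r_0}(n+r)e^{-\alpha r/2}\Bigr).
\end{multline*}
The product is over all $[s,t]$ with $t-s>r_0$ for which $J$ meets $[1,n]$, and $C$ does not depend on $r_0$. For large $r_0$ the bound is exponentially small in $n$.
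\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem \ref{t:1}}

\begin{proof}
It suffices to treat $T_n^+$, since $T$ can be replaced by $-T$. For $0\le h<h_0$, let $\tau^h(s,t)$ be the right derivative of $L_{S+hT}(s,t)$ in $h$. This is the largest $T$-score of a path that is optimal for $S+hT$, so $\tau^0(0,n)=T_n^+$. Identity \eqref{e:cut} holds on an interval of values of $h$, and hence it also holds for $\tau^h$.

For $r\ge1$ define
\[
\Delta^h_{t,r}=\tau^h(t-r,t)-\tau^h(t-r,t-1).
\]
This variable depends only on positions $t-r+1,\dots,t$, and $|\Delta^h_{t,r}|\le Cr$. Let $r_t$ be the least $r$ such that $[t-r+K,\,t-1-K]$ contains a cut $k$. For every $r\ge r_t$ we have
\[
\Delta^h_{t,r}=\tau^h(k,t)-\tau^h(k,t-1).
\]
Call this common value $\Delta^h_t$. The sequence $(\Delta^h_t)_t$ is a stationary function of the i.i.d.\ pairs, and $|\Delta^h_{t,r}-\Delta^h_t|\le Cr_t\mathbf 1_{\{r_t>r\}}$. By Lemma \ref{l:cuts},
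\begin{equation}\label{e:approx}
\|\Delta^h_{t,r}-\Delta^h_t\|_2\le Ce^{-\alpha r},\qquad 0\le h<h_0 .
\end{equation}
Telescoping gives $\tau^h(s,t)=\sum_{r=1}^{t-s}\Delta^h_{s+r,r}$. Consequently
\begin{equation}\label{e:sum}
\Bigl|\tau^h(s,t)-\sum_{i=s+1}^t\Delta^h_i\Bigr|\le
\zeta^h_s:=\sum_{r\ge1}\bigl|\Delta^h_{s+r,r}-\Delta^h_{s+r}\bigr|,
\end{equation}
where $(\zeta^h_s)_s$ is stationary and $\|\zeta^h_s\|_2\le C$.

Put $y(h)=\expect\Delta^h_0$. By \eqref{e:sum}, we have $|\expect\tau^h(0,n)-ny(h)|\le C$. Integrating in $h$, dividing by $n$ and letting $n\to\infty$ gives
\[
\lambda(S+hT)-\lambda(S)=\int_0^hy(h')\,dh' .
\]
By \eqref{e:approx},
\begin{equation}\label{e:step}
\sup_{0\le h<h_0}\bigl|y(h)-\expect[\tau^h(0,r)-\tau^h(0,r-1)]\bigr|\le Ce^{-\alpha r}.
\end{equation}
Thus $y$ is a uniform limit of right-continuous step functions. It is therefore right-continuous, and it is the right derivative of $\lambda(S+hT)$ on $[0,h_0)$. In particular $y(0)=y_+$, which proves that the bias is bounded.

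From now on take $h=0$ and drop the superscript. By \eqref{e:approx}, Theorem \ref{t:CLT} applies to $(\Delta_t)$. Call the resulting variance $\sigma_+^2$. For $t\ge1$, the variables $\Delta_0$ and $\Delta_{t,t}$ are independent, so $\Cov(\Delta_0,\Delta_t)$ decays exponentially. Hence
\begin{equation}\label{e:var}
\Var\sum_{t=1}^n\Delta_t=n\sigma_+^2+O(1).
\end{equation}
Together with \eqref{e:sum}, this proves the statements on the variance and the limit law.

Finally, suppose that $\sigma_+=0$. We show that $y_+=y_+^*$. By \eqref{e:var}, the partial sums of $\Delta_t-y_+$ are bounded in $L^2$. Taking a weak limit point of their Ces\`aro means gives, in the usual way, a representation $\Delta_t-y_+=g_t-g_{t-1}$, where $(g_t)$ is a stationary, square integrable function of the pairs. By \eqref{e:sum},
\begin{equation}\label{e:cob}
|\tau(s,t)-(t-s)y_+|\le|g_s|+|g_t|+\zeta_s .
\end{equation}

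We apply this under the laws $\prob_m$ of Lemma \ref{l:force}. By \eqref{e:support}, each $\prob_m$ has a bounded density with respect to $\prob$, and this density depends on finitely many letters. Since the shift is mixing, \eqref{e:cob} gives
\[
\limsup_{n\to\infty}\expect_m|\tau(-n,n)-2ny_+|\le C,
\]
with $C$ independent of $m$. The law of the letters in positions at most $0$ has a density bounded uniformly in $m$, and so does the law of the letters in positions beyond $m$. Therefore, for $n\ge m$,
\[
\expect_m|\tau(-n,0)-ny_+|+\expect_m|\tau(m,n)-(n-m)y_+|\le C .
\]
On $\cG$, and for large $n$, identity \eqref{e:split} gives $\tau(-n,n)=\tau(-n,0)+\tau(0,m)+\tau(m,n)$. It follows that
\begin{equation}\label{e:rigid}
\expect_m\bigl[|\tau(0,m)-my_+|\,\mathbf 1_{\cG}\bigr]\le C\qquad\text{for all }m .
\end{equation}

Under $\prob_m$, the path of cost zero through $V$ is optimal. So $L_R(0,m)=\sum_{i=1}^m\widehat R(X_i,Y_i)$ for $R=S+hT$ with $0\le h\le h_1$. By Lemma \ref{l:cost}(a), $\tau(0,m)$ is then a sum of $m$ bounded i.i.d.\ variables with mean $y_+^*$. Since $\inf_m\prob_m[\cG]>0$, the law of large numbers and \eqref{e:rigid} force $y_+=y_+^*$.
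\end{proof}

\subsection{Proof of Theorem \ref{t:2}}

\begin{proof}
Fix $h^*\in I$, and apply \eqref{e:step} to the two pairs $(S+h^*T,T)$ and $(S+h^*T,-T)$. Write
\[
\phi_r(h)=\expect\bigl[L_{S+hT}(0,r)-L_{S+hT}(0,r-1)\bigr].
\]
For some $\delta>0$, the right derivatives of $\lambda(S+hT)$ and $\phi_r(h)$ differ by at most $Ce^{-\alpha r}$ on $[h^*,h^*+\delta)$. The same holds for their left derivatives on $(h^*-\delta,h^*]$.

An alignment of two words of length at most $r$ uses each column at most $r$ times. If two such alignments have equal scores for $S+hT$ and different scores for $T$, the difference of their column counts shows that $h\in H_r$. Hence $\phi_r$ is affine on every interval disjoint from $H_r$.

On each component of $(h^*-\delta,h^*+\delta)\setminus H_r$, all one-sided derivatives of the convex function $\lambda(S+hT)$ therefore lie within $Ce^{-\alpha r}$ of a single number. So each component has $\mu$-mass at most $2Ce^{-\alpha r}$. There are at most $(2r+1)^D+1$ components, and this factor is absorbed by adjusting $C$ and $\alpha$. Finitely many neighbourhoods of this kind cover $I$, which proves the bound.

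Letting $r\to\infty$ shows that on $I$ the measure $\mu$ is carried by the countable set $\bigcup_rH_r$. The length of the boundary with normals $(1,h)$ is measured by $\sqrt{1+h^2}\,\mu(dh)$. The segments belonging to the atoms thus have the full length of the arc.
\end{proof}

\subsection{Proof of Corollary \ref{c:1}}

\begin{proof}
Let $\mathcal V$ be the space of symmetric scoring functions. The function $\lambda$ is convex and positively homogeneous on $\mathcal V$, so it is differentiable at almost every point $S$ of the sphere. For such $S$ we have $y_-=y_+=y_0$. The numbers $T_n^\pm/n$ are the one-sided derivatives at $0$ of the convex functions $h\mapsto L_{S+hT}(0,n)/n$. Almost surely these functions converge to $\lambda(S+hT)$, and hence $T_n^\pm/n\to y_0$.

If $S$ does not detect $Q$, then $\lambda^0(S+hT)\le\lambda(S+hT)$, with equality at $h=0$. Every subgradient of the left-hand side at $0$ is then a subgradient of the right-hand side, so it equals $y_0$. This proves (1).

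For (2), consider the vectors $w\in\ZZ^{\cC}$ for which $\langle w,\cdot\rangle$ does not vanish identically on $\mathcal V$. For $S$ uniform in the unit ball of $\mathcal V$, the probability that $|\langle w,S\rangle|\le\eta$ is at most $C\eta$, uniformly in such $w$. By the Borel--Cantelli lemma and scaling, for almost every $S$ on the sphere there is $\alpha>0$ with
\begin{equation}\label{e:dioph}
|\langle w,S\rangle|\ge\alpha\|w\|_\infty^{-D-1}\qquad\text{for all such }w .
\end{equation}
Fix a detecting $S$ with this property.

Any two $S$-optimal alignments then have the same score for every $T\in\mathcal V$. So $T_n^+=T_n^-$ is linear in $T$, and $\sigma_+^2$ is a nonnegative quadratic form on $\mathcal V$. Detection implies $|\cA|\ge2$. Take $T(a,b)=f(a)+f(b)$, with $f(G)=0$ and $f$ nonconstant on $\cA$. Then $T_n^+=\sum_{i=1}^n(f(X_i)+f(Y_i))$, and $\sigma_+>0$ by \eqref{e:support}. The quadratic form therefore vanishes only on a proper subspace, and the Gaussian limit is nondegenerate for almost every $T$.

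By \eqref{e:dioph}, the interval $[-\eta_r,\eta_r]$ is disjoint from $H_r$, where $\eta_r$ is a small constant multiple of $r^{-D-2}$. For large $r$, Theorem \ref{t:2} gives $\mu([-\eta_r,\eta_r])\le Ce^{-\alpha r}$. Every $(x,y)\in\SET_{S,T}$ thus satisfies
\[
x\pm\eta_ry\le\lambda(S\pm\eta_rT)\le x_0\pm\eta_ry_0+C\eta_re^{-\alpha r},
\]
that is,
\[
x_0-x\ge\eta_r\bigl(|y-y_0|-Ce^{-\alpha r}\bigr).
\]
Taking the least $r$ with $Ce^{-\alpha r}\le|y-y_0|/2$ gives the stated inequality. In particular, $(x_0-x)/(y-y_0)^2\to\infty$ as $y\to y_0$ along the boundary, so the curvature is infinite.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ahlberg}
D.~Ahlberg.
\newblock Asymptotics of first-passage percolation on one-dimensional graphs.
\newblock {\em Adv.\ in Appl.\ Probab.}, 47:182--209, 2015.

\bibitem{Alexander}
K.S.~Alexander.
\newblock The rate of convergence of the mean length of the longest common subsequence.
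\newblock {\em Ann.\ Appl.\ Probab.}, 4:1074--1082, 1994.

\bibitem{Billingsley}
P.~Billingsley.
\newblock {\em Convergence of Probability Measures}.
\newblock Wiley, New York, 1968.

\bibitem{DK}
P.S.~Dey and D.~Kim.
\newblock First-passage percolation on spread-out line graphs: microscopic regime.
\newblock {\em arXiv:2607.28865}, 2026.

\bibitem{DMP}
J.T.~Duan, H.~Matzinger and I.~Popescu.
\newblock Non-normal limiting distribution for optimal alignment scores of strings in binary alphabets.
\newblock {\em arXiv:1703.05788}, 2017.

\bibitem{HM}
R.~Hauser and H.~Matzinger.
\newblock Distribution of aligned letter pairs in optimal alignments of random sequences.
\newblock {\em arXiv:1211.5491}, 2012.

\bibitem{HMP}
R.~Hauser, H.~Matzinger and I.~Popescu.
\newblock An upper bound on the convergence rate of a second functional in optimal sequence alignment.
\newblock {\em arXiv:1409.7713}, 2014.

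\bibitem{HL}
T.~Hwa and M.~L\"assig.
\newblock Similarity detection and localization.
\newblock {\em Phys.\ Rev.\ Lett.}, 76:2591--2594, 1996.

\bibitem{KRS}
A.~Krishnan, F.~Rassoul-Agha and T.~Sepp\"al\"ainen.
\newblock Geodesic length and shifted weights in first-passage percolation.
\newblock {\em Comm.\ Amer.\ Math.\ Soc.}, 3:209--289, 2023.

\bibitem{LMV}
J.~Lember, H.~Matzinger and A.~Vollmer.
\newblock Optimal alignments of longest common subsequences and their path properties.
\newblock {\em Bernoulli}, 20:1292--1343, 2014.

\bibitem{Mairesse}
J.~Mairesse.
\newblock Products of irreducible random matrices in the $(\max,+)$ algebra.
\newblock {\em Adv.\ in Appl.\ Probab.}, 29:444--477, 1997.

\bibitem{McDiarmid}
C.~McDiarmid.
\newblock On the method of bounded differences.
\newblock In {\em Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Merlet}
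G.~Merlet.
\newblock A central limit theorem for stochastic recursive sequences of topical operators.
\newblock {\em Ann.\ Appl.\ Probab.}, 17:1347--1361, 2007.

\end{thebibliography}
\end{document}
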